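# OPAL: Low-Rank Operator Preconditioning for Globally Condition-Number-Free Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-based preconditioning removes the condition number from the cost of ridge regression when the data have low effective dimension. For composite models such as elastic-net logistic regression, existing guarantees of this kind hold only near the optimum, and they leave an ill-conditioned proximal subproblem to be solved at every step. We propose OPAL (**O**perator **P**reconditioning with **A**pproximations of **L**ow rank), which removes both restrictions. For every ridge-regularized linear model with a smooth convex loss and a separable convex regularizer, OPAL reaches high accuracy from any starting point in total time
$$\tilde O\big(Z+\sqrt{ZNd}+N^{3/4}d^3\big).$$
Here $Z$ is the input size, $N$ is the number of samples plus features, and $d$ is the effective dimension. The condition number enters only through logarithms. For dense $n\times p$ data the time is $\tilde O(np+d^9)$, even when the data matrix has full rank. Within the same time bound, we obtain a global guarantee for the non-convex $\ell_0$ constraint: a model with $8s+\tilde O(d)$ nonzeros whose objective matches that of the best $s$-sparse model to high accuracy.

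## 1 Introduction

Many large learning problems are instances of regularized empirical risk minimization for a linear model,
$$\underset{w\in\mathbb R^p}{\text{minimize}}\quad \mathcal R(w):=\frac1n\sum_{i=1}^n\ell_i(a_i^\top w)+\frac\nu2\|w\|^2+r(w).\tag{rERM}$$
The $a_i$ are the rows of a data matrix $A\in\mathbb R^{n\times p}$, the losses $\ell_i$ are convex and $\beta$-smooth, and $r$ is a possibly non-smooth regularizer. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H=\beta A^\top A/n$. The condition number and the effective dimension are
$$\kappa=1+\sum_j\frac{\lambda_j}{\nu},\qquad d_{\rm eff}=\sum_j\frac{\lambda_j}{\lambda_j+\nu}.$$
A few large eigenvalues can make $\kappa$ enormous, while each adds less than one to $d_{\rm eff}$. The purpose of sketch-based preconditioning is to pay for $d_{\rm eff}$ instead of $\kappa$.

Sun, Frangella and Udell [1] brought this approach to non-smooth regularizers with SAPPHIRE, a variance-reduced method preconditioned by a sketch of the Hessian. They prove a local rate that is independent of $\kappa$. Their analysis leaves three gaps.

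First, the global rate depends on a quadratic regularity ratio, which measures how much the Hessian varies. For logistic regression this ratio is at least $1+\lambda_1/\nu$, since the Hessian is $H+\nu I$ at the origin and tends to $\nu I$ along a generic ray. Second, each step evaluates a proximal mapping in the metric of the preconditioner. The cost bound for that evaluation grows with the square root of the preconditioner's condition number. Third, there is no guarantee for non-convex regularizers.

We close the first two gaps, and address the third for the $\ell_0$ constraint. OPAL sketches the linear operator that couples the primal and dual variables, and keeps the loss and the regularizer exact. This operator does not depend on the iterate, so one sketch is valid everywhere. The main difficulty is to solve the resulting nonlinear subproblem quickly.

### 1.1 Contributions

1. For any convex regularizer, one sketch of rank $\tilde O(d_{\rm eff})$ yields an iteration that halves the error from every starting point. The whole algorithm uses $\tilde O(d_{\rm eff})$ ordinary proximal evaluations (Theorem 4.2).
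2. Our main result bounds the total running time for separable regularizers (Theorem 4.5). It rests on a path-following method for low-rank monotone equations that uses only uniform sampling and needs no incoherence or Hessian similarity assumption.
3. For sparsity-constrained problems, we obtain a sparsity overhead that is additive in $d_{\rm eff}$ and has no polynomial dependence on $\kappa$ (Theorem 4.7).

### 1.2 Roadmap

Section 2 discusses earlier work. Section 3 describes the algorithm, and Section 4 states its guarantees. The proofs are in the appendix.

### 1.3 Notation

We write $N=n+p$ and $Z=\mathrm{nnz}(A)+N$. The algorithm is given a bound $d$ with $\max\{1,d_{\rm eff}\}\le d\le\min\{n,p\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|z\|_P^2=z^\top Pz$. A map $G$ is $\gamma$-strongly monotone if $\langle G(z)-G(z'),z-z'\rangle\ge\gamma\|z-z'\|^2$. If it is also Lipschitz, it has a unique zero.

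Let $\epsilon,\delta\in(0,1/2)$ be the accuracy and the failure probability, and put $\Lambda=N\kappa/(\epsilon\delta)$. The notation $\tilde O$ hides powers of $\log\Lambda$. *Polynomially bounded* means at most $\Lambda^{O(1)}$. *With high probability* (w.h.p.) means with failure probability at most $\Lambda^{-c}$, for a constant $c$ of our choice. We take union bounds over polynomially many such events without comment.

## 2 Related Work

**Variance reduction and preconditioning.** Accelerated variance reduction solves (rERM) in $\tilde O(1+\sqrt{\kappa/n})$ passes [5], which is slow when $\kappa\gg n$. For ridge regression, sketches of size about $d_{\rm eff}$ suffice [7]. PROMISE [2], NysADMM [3], SAPPHIRE [1] and the elastic-net method of [4] use low-rank curvature for more general objectives. Their worst-case total costs retain a polynomial dependence on conditioning.

The closest precursor of our outer iteration is due to Lacotte, Pilanci and Pavone [8]. For $r=0$, they obtain global linear convergence by repeatedly minimizing the exact loss over a sketched subspace. Becker, Fadili and Ochs [9] reduce a proximal mapping in a diagonal-plus-low-rank metric to a low-dimensional equation. Our reduced equation treats the loss and the regularizer in this way simultaneously.

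**High-accuracy solvers.** Linear programs with $N$ constraints and $p$ variables can be solved in time $\tilde O(Np+p^{2.5})$ [10, 11] or $\tilde O(\sqrt p\,(Z+p^2))$ [14]. Liu et al. [12] solve general empirical risk minimization in time $\tilde O(Np+p^6\sqrt N)$, given self-concordant barriers. These bounds depend on the ambient dimension. Gu, Song and Zhang [13] treat quadratic programs with a given low-rank factorization.

From [10–12] we borrow the use of heavy-hitter sketches on dyadic time intervals. We do not use those solvers directly, because our subproblem has both $n$ losses and $p$ non-smooth terms. Its low-dimensional form is a monotone equation that need not be a gradient equation.

**Sparsity constraints.** Axiotis and Sviridenko [15] match the best $s$-sparse objective with $O(s\kappa')$ nonzeros, where $\kappa'$ is a restricted condition number. Askari, d'Aspremont and El Ghaoui [16] use the Shapley–Folkman theorem to obtain an overhead additive in $\mathrm{rank}(A)$, with additional error terms when $A$ is only approximately low rank.

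### 2.1 Comparison with OPAL

| Method | Regularizer $r$ | Global guarantee |
|---|---|---|
| Katyusha [5] | Convex | $\tilde O(1+\sqrt{\kappa/n})$ passes |
| SAPPHIRE [1] | Convex | Passes and proximal work both depend polynomially on conditioning |
| Subspace sketching [8] | None | $\tilde O(1)$ convex subproblems of size $n\times\tilde O(d)$ |
| Interior point [12] | Separable, with barriers | Time $\tilde O(Np+p^6\sqrt N)$ |
| **OPAL**, Theorem 4.2 | Convex | Time $\tilde O(Z+Nd^2)$ and $\tilde O(d)$ proximal evaluations |
| **OPAL**, Theorem 4.5 | Separable convex | Time $\tilde O(Z+\sqrt{ZNd}+N^{3/4}d^3)$ |

## 3 OPAL: A Globally Preconditioned Algorithm

### 3.1 OPAL algorithm

Rescale the problem by setting
$$x=\sqrt\nu\,w,\qquad X=\sqrt{\tfrac{\beta}{n\nu}}\,A,\qquad f(t)=\frac1n\sum_i\ell_i\big(\sqrt{n/\beta}\,t_i\big),\qquad g(x)=r(x/\sqrt\nu).$$
The objective becomes $F(x)+g(x)$, where $F(x)=f(Xx)+\frac12\|x\|^2$. The function $f$ is $1$-smooth and $F$ is $\kappa$-smooth. The optimality conditions are $y=\nabla f(Xx)$ and $x=\mathrm{prox}_g(-X^\top y)$. With $v=(x,y)\in\mathbb R^N$, they read
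$$v_\star=\phi(Kv_\star),\qquad K=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix},\qquad\phi=(\mathrm{prox}_g,\nabla f).$$
The matrix $K$ is skew-symmetric, with $\|K\|^2\le\kappa-1$. The map $\phi$ is firmly nonexpansive:
$$\|\phi(t)-\phi(t')\|^2\le\langle\phi(t)-\phi(t'),t-t'\rangle.\tag{1}$$

OPAL is a forward-backward splitting that treats a low-rank approximation $\hat K=-QB^{-1}Q^\top$ implicitly:
$$v^+=\phi\big(Kv+\hat K(v^+-v)\big).\tag{2}$$
To compute this step, we solve the *reduced equation*
$$G(z):=Bz+Q^\top\big(\phi(Kv+Qz)-v\big)=0.\tag{3}$$
If $z$ solves (3), then $v^+=\phi(Kv+Qz)$ satisfies $Qz=\hat K(v^+-v)$, and hence satisfies (2).

> **Algorithm 1: OPAL**
>
> 1. Compute $Q$, $B$ and $\gamma$ as in Lemma 3.1. Set $v=(x_0,\nabla f(Xx_0))$ and $\eta=\gamma/(32\sqrt\kappa)$.
> 2. Repeat $\lceil\log_4(\kappa^2/\epsilon)\rceil$ times: find $z$ with $\|G(z)\|\le\eta\|G(0)\|$, and replace $v$ by $\phi(Kv+Qz)$.
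> 3. Write $v=(x,y)$ and return $\hat w=\nu^{-1/2}\,\mathrm{prox}_{g/\kappa}\big(x-\nabla F(x)/\kappa\big)$.

### 3.2 Efficient preconditioning

We keep $Q$ as the product of a sparse matrix and a small dense matrix. The construction combines a randomized range finder [18] with a sketched core matrix [19].

**Lemma 3.1 (Preconditioner).** *In time $\tilde O(Z+d^3)$ one can compute $U\in\mathbb R^{N\times k}$, $C\in\mathbb R^{k\times k'}$ and $B\in\mathbb R^{k'\times k'}$, with $k'\le k=\tilde O(d)$ and $\mathrm{nnz}(U)=\tilde O(Z)$. W.h.p., the matrices $Q=UC$ and $\hat K=-QB^{-1}Q^\top$ satisfy*
$$\|K-\hat K\|\le\tfrac14,\qquad\|Q\|\le2,\qquad\|B\|\le100,\qquad\langle z,Bz\rangle\ge\gamma\|z\|^2\ \text{ for all }z,$$
*where $\gamma=1/(2500\kappa)$.*

The proof is in Appendix A.1. It follows that $G$ is $\gamma$-strongly monotone and $L$-Lipschitz, with $L=104$.

### 3.3 Solving the reduced equation

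A cutting-plane method solves (3) with $\tilde O(d)$ evaluations of $G$, each of which reads all $N$ rows of $U$. When $r$ is separable, most of this work can be avoided.

We first replace each coordinate of $\phi$ by a short sum of *soft signs* $s_\mu(t)=t/(\mu+|t|)$. This gives equations of the form
$$G_\mu(z):=Bz+b+\sum_i u_i\,s_\mu(t_i(z))=0,\qquad t_i(z)=u_i^\top z-\theta_i.\tag{4}$$
We then follow the zero $z_\mu$ of $G_\mu$ as $\mu$ decreases. Each phase halves $\mu$ in $T\approx N^{1/4}$ steps.

> **Algorithm 2: One phase of path following** (specified in Appendix C)
>
> Store a table of the current values $t_i(z)$. Then repeat $T$ times:
>
> 1. **Screen.** Use uniform samples to build an ellipsoid that contains the next zero. Find the set $W$ of terms whose slope may change substantially on this ellipsoid.
> 2. **Solve.** Solve a model of (4) that is exact on $W$. For the other terms, use the table and a uniform minibatch correction.
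> 3. **Refresh.** Use sketches to find and update the stale table entries.

The table and its correction are in the spirit of SAGA [6]. Screening leaves only $\tilde O(d\sqrt N)$ terms in $W$. On the ellipsoid, the remaining terms have slopes that vary by constant factors, and uniform sampling approximates their regularized Jacobian. Thus screening enforces local analogues of the quadratic regularity and Hessian dissimilarity bounds on which the rates in [1] depend.

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Convexity and smoothness).** Each $\ell_i:\mathbb R\to\mathbb R$ is convex and has a $\beta$-Lipschitz derivative that can be evaluated in $O(1)$ time. The function $r$ is closed, proper and convex, and $\nu>0$.

**Assumption 2 (Separability).** We have $r(w)=\sum_jr_j(w_j)$, and the proximal mapping of any positive multiple of $r_j$ can be evaluated in $O(1)$ time.

These assumptions cover the squared, logistic, Huber and squared hinge losses, together with $\ell_1$ penalties and box or sign constraints. Running times count exact real arithmetic operations and random draws at unit cost.

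### 4.2 Global convergence of OPAL

**Lemma 4.1 (Global contraction).** *Under Assumption 1 and the conclusions of Lemma 3.1, every iteration of Algorithm 1 reduces $\|v-v_\star\|$ by a factor of at least two.*

**Theorem 4.2 (General convex regularizers).** *Under Assumption 1, for every $w_0$, with probability at least $1-\delta$, Algorithm 1 returns $\hat w$ with*
$$\mathcal R(\hat w)-\mathcal R(w_\star)\le\epsilon\cdot\frac\nu2\|w_0-w_\star\|^2\le\epsilon\,\big(\mathcal R(w_0)-\mathcal R(w_\star)\big).\tag{5}$$
*After forming the sketch, it uses $O(\log(\kappa/\epsilon))$ products with $A$ and $A^\top$. It can be implemented with $\tilde O(d)$ Euclidean proximal evaluations of $r$ and $\tilde O(Z+d\min\{Z,Nd\}+d^3)$ further operations.*

Both proofs are in Appendix A.2. The rate holds on the whole space, and the preconditioner is never updated.

### 4.3 Total running time

For separable regularizers, the reduced equation can be solved through soft-sign equations.

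**Lemma 4.3 (Reduction to soft signs).** *Under Assumptions 1 and 2, the point $z$ in step 2 of Algorithm 1 can be found by solving $\tilde O(1)$ equations of the form (4) to the accuracy of Proposition 4.4, with $\tilde O(Z+k^2)$ further operations. In each equation the data and $1/\mu$ are polynomially bounded. The $u_i$ are the rows of $U'C$, where $U'$ contains $\tilde O(1)$ rescaled copies of each row of $U$.*

**Proposition 4.4 (Path following).** *Suppose (4) has $N'$ terms, the $u_i$ are the rows of $U'C$, and $B$ is $\gamma$-strongly monotone. Suppose the data, $\mu$, $1/\mu$ and $1/\gamma$ are polynomially bounded. Put $Z'=\mathrm{nnz}(U')+N'$. Then w.h.p. one can find $\hat z$ with $\gamma\|\hat z-z_\mu\|^2\le N'\mu$ in time*
$$\tilde O\big(Z'+\sqrt{Z'N'k}+N'^{3/4}k^3\big).$$

The proofs are in Appendices B and C. Using these results in each of the $\tilde O(1)$ iterations of Algorithm 1 gives our main theorem.

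**Theorem 4.5 (Condition-number-free total time).** *Under Assumptions 1 and 2, for every $w_0$, with probability at least $1-\delta$, OPAL returns a point satisfying (5) in total time*
$$\tilde O\big(Z+\sqrt{ZNd}+N^{3/4}d^3\big).$$

This bound includes building the preconditioner and solving every subproblem. Its first two terms equal the cost of $1+\sqrt{d/\bar z}$ passes over the data, where $\bar z=Z/N$ measures the average number of nonzeros per row and column.

**Corollary 4.6.** *Under Assumptions 1 and 2, the guarantee (5) can be attained in each of the following times:*

1. *$\tilde O(Z+\sqrt{ZNd}+d^{10.5})$;*
2. *$\tilde O(np+d^9)$;*
3. *$\tilde O(Z)$, if $Z\ge Nd^2$, or if $Z\ge Nd$ and $N\ge d^8$.*

Indeed, Young's inequality bounds $N^{3/4}d^3$ by $N\sqrt d+d^{10.5}$ and by $Nd+d^9$, and we have $Nd\le2np$. The two cases of part 3 follow from Theorems 4.2 and 4.5 respectively.

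### 4.4 A global guarantee under a sparsity constraint

Now let $r$ be the indicator of the $\ell_0$-ball of radius $s$, where $1\le s\le p$. Write $\mathcal R_0$ for the objective without $r$.

**Theorem 4.7 (Sparse models).** *Suppose the losses satisfy Assumption 1. With probability at least $1-\delta$, and within the time bound of Theorem 4.5, one can find $\hat w$ with*
$$\|\hat w\|_0\le8s+\tilde O(d),\qquad\mathcal R_0(\hat w)\le\min_{\|w\|_0\le s}\mathcal R_0(w)+\epsilon\,\big(\mathcal R_0(0)-\min\mathcal R_0\big).$$

The proof is in Appendix D. The comparison is with the global optimum of the non-convex problem. Unlike the result of [15], it needs a ridge term and a linear model. It gives the better sparsity bound when $\kappa'$ is large and $d\ll s\kappa'$.

## 5 Conclusion

For ridge-regularized linear models, the benefit of low effective dimension survives both a non-quadratic loss and a non-smooth regularizer. It holds globally, and it holds for total running time.

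Our results are theoretical, and we have not studied finite precision or practical performance. The term $N^{3/4}d^3$ is large unless $d$ is a small power of $N$, so the simpler method of Theorem 4.2 is preferable at moderate sizes. Also, $d_{\rm eff}$ is defined through the global smoothness constant and can exceed the effective dimension at the optimum. Reducing either quantity is a natural next question.

# Appendix

## A Proofs for global convergence

### A.1 Proof of Lemma 3.1

We use sparse subspace embeddings [17]. For each $k_0$ there is a random matrix $S\in\mathbb R^{k\times N}$, with $k=\tilde O(k_0)$ and $\tilde O(1)$ nonzeros per column, such that for any fixed subspace of dimension at most $k_0$, w.h.p. $\frac12\|v\|\le\|Sv\|\le2\|v\|$ throughout that subspace.

Define the norm $\|E\|_\sharp=(\|E\|^2+\|E\|_F^2/k_0)^{1/2}$. For fixed $E$, split its singular value decomposition into blocks $E_1,E_2,\dots$ of $k_0$ consecutive singular values. W.h.p. $S$ embeds the range of every block. Since $\|E_{j+1}\|^2\le\|E_j\|_F^2/k_0$, we get
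$$\|SE\|^2\le\sum_j\|SE_j\|^2\le4\|E\|_\sharp^2,\qquad\|SE\|_F\le2\|E\|_F.$$
Consequently,
$$\|SE\|_\sharp\le3\|E\|_\sharp.\tag{6}$$

Set $\zeta=1/100$, $\vartheta=\zeta/1036$ and $k_0=\lceil4d/\vartheta^2\rceil$. Draw independent embeddings $S_0,S_1,S_2$.

**The range.** Write $K=K_1+K_2$, where $K_1$ is a best approximation of rank at most $k_0$, with right singular vectors $V$. We have $\sum_j\min\{1,\lambda_j(K^\top K)\}\le4d$. Hence $\|K_2\|\le\vartheta$ and $\|K_2\|_F^2\le4d$, so $\|K_2\|_\sharp\le2\vartheta$.

Put $U=KS_0^\top$ and $Y=(V^\top S_0^\top)^+V^\top$. Then $\|Y\|\le2$ and $K_1S_0^\top Y=K_1$. By (6),
$$\|K-UY\|_\sharp=\|K_2-K_2S_0^\top Y\|_\sharp\le14\vartheta.$$
Let $\Pi$ be the orthogonal projector onto the range of $U$. Then $\|(I-\Pi)K\|_\sharp\le14\vartheta$. Skew-symmetry gives the same bound for $K(I-\Pi)$. Thus $E=K-\Pi K\Pi$ satisfies $\|E\|_\sharp\le28\vartheta$.

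**The core.** The range of $U$ has dimension at most $k$. We take $S_1$ and $S_2$ large enough to embed subspaces of dimension $\max\{k,k_0\}$. They still have $\tilde O(d)$ rows and satisfy (6).

Using a rank-revealing QR factorization, choose $C$ so that the columns of $S_1UC$ are an orthonormal basis of the range of $S_1U$. Then $Q=UC$ has the same range as $U$, and its singular values lie in $[\frac12,2]$. Define
$$M=(S_1Q)^+\,S_1KS_2^\top\,\big((S_2Q)^+\big)^\top,\qquad\Pi_i=Q(S_iQ)^+S_i.$$
We have $\Pi_i\Pi=\Pi$ and $\|Q(S_iQ)^+\|\le2$. Therefore
$$QMQ^\top=\Pi_1K\Pi_2^\top=\Pi K\Pi+\Pi_1E\Pi_2^\top.$$
Applying (6) twice gives $\|K-QMQ^\top\|\le(1+4\cdot9)\cdot28\vartheta=\zeta$.

**Monotonicity.** Given $z$, let $v=(Q^+)^\top z$, so that $Q^\top v=z$ and $\|v\|\le2\|z\|$. Since $K$ is skew-symmetric,
$$\langle z,Mz\rangle=\langle v,(QMQ^\top-K)v\rangle\le4\zeta\|z\|^2.$$
Set $B=(5\zeta I-M)^{-1}$. Its inverse is $\zeta$-strongly monotone, so $\|B\|\le100$. Also $\|B^{-1}\|\le5\zeta+4(\|K\|+\zeta)\le5\sqrt\kappa$. It follows that
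$$\langle z,Bz\rangle\ge\zeta\|Bz\|^2\ge\gamma\|z\|^2.$$
Finally, $\hat K=QMQ^\top-5\zeta QQ^\top$, so $\|K-\hat K\|\le21\zeta<\frac14$.

Computing $U$, $S_1U$, $S_2U$ and $S_1KS_2^\top$ takes $\tilde O(Z+k^2)$ time. The remaining work takes $\tilde O(k^3)$ time. ∎

### A.2 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Let $v^+$ be the exact step (2). Since $\langle u,\hat Ku\rangle\le0$ for all $u$, inequality (1) gives
$$\|v^+-v_\star\|^2\le\big\langle v^+-v_\star,\ \hat K(v^+-v_\star)+(K-\hat K)(v-v_\star)\big\rangle\le\tfrac14\|v^+-v_\star\|\,\|v-v_\star\|.$$
Next, $\|G(0)\|\le2(\|K\|+1)\|v-v_\star\|\le4\sqrt\kappa\,\|v-v_\star\|$. The computed $z$ is within $\eta\|G(0)\|/\gamma$ of the zero of $G$. The new iterate is therefore within $2\eta\|G(0)\|/\gamma\le\frac14\|v-v_\star\|$ of $v^+$. Adding the two errors proves the claim. ∎

**Lemma A.1.** *Let $\mathcal G$ be $\gamma_0$-strongly monotone and $L_0$-Lipschitz in dimension at most $k$, and let $z_0$ be given. If $L_0$, $1/\gamma_0$, $\|\mathcal G(z_0)\|$ and $1/\tau$ are polynomially bounded, then w.h.p. one can find $z$ with $\|\mathcal G(z)\|\le\tau$ using $\tilde O(k)$ evaluations and $\tilde O(k^3)$ further time.*

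*Proof.* The method of [20] takes a separation oracle for a convex set inside a box of radius $R$. It finds a point of the set or certifies that the set contains no ball of radius $r_0$. In expectation it uses $O(k\log(kR/r_0))$ oracle calls and $O(k^3\log^{O(1)}(kR/r_0))$ further time.

Apply it to the ball of radius $r_0=\gamma_0\tau/L_0^2$ around the zero of $\mathcal G$. This zero is within $\|\mathcal G(z_0)\|/\gamma_0$ of $z_0$. Stop as soon as a query satisfies $\|\mathcal G(z)\|\le\tau$, as every point of the ball does. At any other query, every $y$ in the ball satisfies
$$\langle\mathcal G(z),z-y\rangle\ge\gamma_0\|\mathcal G(z)\|^2/L_0^2-r_0\|\mathcal G(z)\|>0,$$
so $\mathcal G(z)$ gives a separating hyperplane. The method must therefore reach a stopping query. Restarts turn the expected cost into a high-probability bound. ∎

*Proof of Theorem 4.2.* Initially $\|v-v_\star\|^2\le\kappa\|x_0-x_\star\|^2$. By Lemma 4.1, the final iterate satisfies $\|x-x_\star\|^2\le(\epsilon/\kappa)\|x_0-x_\star\|^2$. A proximal gradient step of size $1/\kappa$ from $x$ has objective gap at most $\frac\kappa2\|x-x_\star\|^2$. This proves the first inequality in (5), and strong convexity gives the second.

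One evaluation of $G$ needs one proximal evaluation and $O(\mathrm{nnz}(U)+N+k^2)$ operations, where $\mathrm{nnz}(U)=\tilde O(\min\{Z,Nd\})$. Lemma A.1 gives the stated cost. ∎

## B Proof of Lemma 4.3

Repeated piecewise-linear approximation is classical in separable optimization [21]. Since $G$ need not be a gradient, we measure progress by
$$\mathcal E(z)=\langle G(z),z-z_\circ\rangle,$$
where $z_\circ$ is the zero of $G$. We have $\gamma\|G(z)\|^2/L^2\le\mathcal E(z)\le\|G(z)\|^2/\gamma$. It therefore suffices to halve $\mathcal E$ a total of $O(\log\kappa)$ times. We show that one soft-sign equation achieves one halving.

Translate the current point to $0$, and stop if $G(0)=0$. Otherwise rescale both $z$ and $G$ by $1/\|G(0)\|$. Then
$$G(z)=Bz+b_0+Q^\top\psi(Qz),\qquad\|b_0\|=1,$$
where $\psi$ acts coordinatewise, and each $\psi_i$ is nondecreasing and $1$-Lipschitz with $\psi_i(0)=0$. In particular, $\|z_\circ\|\le1/\gamma$ and $\mathcal E(0)\ge\gamma/L^2$. Put $R=5/\gamma$ and $\alpha=c\gamma^2/\sqrt N$, for a small absolute constant $c$.

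**Approximating one coordinate.** Fix $i$ and drop it from the notation. Let $y_j=\alpha(5/4)^j$ for $j\ge0$. For each $j$ with $y_j\le\psi(R)$, let $\tau_j$ be the least point with $\psi(\tau_j)=y_j$. For $t\ge0$, define
$$\Psi(t)=\sum_j(y_{j+1}-y_j)\,\mathbf 1[t>\tau_j].$$
Define $\Psi$ for $t\le0$ by applying the same construction to $-\psi(-t)$ and reflecting back. There are $J_0=O(\log(R/\alpha))$ jumps in all.

Let $\mathcal I(t)$ be the interval with endpoints $\psi(t)$ and $\frac54\psi(t)$. Suppose $0\le t\le R$ and $\tau_j$ is the last jump below $t$. Then $y_j\le\psi(t)\le y_{j+1}$ and $\Psi(t)=y_{j+1}-\alpha$. If there is no such jump, then $\Psi(t)=0$ and $0\le\psi(t)\le\alpha$. The negative side is symmetric. Thus $\Psi(t)$ is within $\alpha$ of $\mathcal I(t)$ for all $|t|\le R$.

Locate each jump to within $\alpha$ by bisection. Replace a jump of height $2h$, with computed location $\hat\tau$, by $h\,s_\mu(h(t-\hat\tau))$ plus the constant that matches its limits at $\pm\infty$. At distance at least $2\alpha$ from the true jump, this changes the value by at most $\mu/\alpha$. For $\mu\le\alpha^2/(J_0+1)$, the resulting function $\tilde\psi$ satisfies
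$$\Psi(t-2\alpha)-\alpha\le\tilde\psi(t)\le\Psi(t+2\alpha)+\alpha.$$
The endpoints of $\mathcal I(t)$ are $\frac54$-Lipschitz. Hence for $|t|\le4/\gamma$,
$$\tilde\psi(t)=(1+\omega)\psi(t)+e\quad\text{for some }\omega\in[0,\tfrac14]\text{ and }|e|\le5\alpha.\tag{7}$$

**Progress.** The map $G_\mu(z)=Bz+b_0+Q^\top\tilde\psi(Qz)$ has the form (4), with the properties claimed in the lemma. By (7), $\|G_\mu(0)\|\le1+10\alpha\sqrt N\le2$. Thus $\|z_\mu\|\le2/\gamma$, and (7) applies to every coordinate of $t=Qz_\mu$. With $t^\circ=Qz_\circ$,
$$\mathcal E(z_\mu)=\langle G(z_\mu)-G_\mu(z_\mu),z_\mu-z_\circ\rangle=\sum_i\big(\omega_i\psi_i(t_i)+e_i\big)(t_i^\circ-t_i).$$
The product $\psi_i(t_i)(t_i^\circ-t_i)$ is positive only if $t_i$ lies between $0$ and $t_i^\circ$. In that case it is at most $\psi_i(t_i^\circ)t_i^\circ$. The latter terms are nonnegative, and
$$\sum_i\psi_i(t_i^\circ)t_i^\circ=\mathcal E(0)-\langle z_\circ,Bz_\circ\rangle\le\mathcal E(0).$$
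Therefore $\mathcal E(z_\mu)\le\frac14\mathcal E(0)+30\alpha\sqrt N/\gamma$.

Also require $\mu\le\gamma\alpha^2/N'$, where $N'$ is the number of terms. Proposition 4.4 then returns $\hat z$ with $\|\hat z-z_\mu\|\le\alpha$. Within distance $4/\gamma$ of $z_\circ$, the function $\mathcal E$ is $(8L/\gamma)$-Lipschitz. For small enough $c$, we conclude that $\mathcal E(\hat z)\le\frac12\mathcal E(0)$. Setting up the equation takes $\tilde O(Z+k^2)$ operations. ∎

## C Proof of Proposition 4.4

In this appendix we write $N,Z,U$ for $N',Z',U'$, and $\mu_{\rm end}$ for the target value of $\mu$. The $i$th row of $U$ is $U_i$, so $u_i=C^\top U_i$. Let $T=2^J$ be the least power of two with $T\ge\max\{32,N^{1/4}\}$.

A phase starts at a value $\bar\mu$. It produces iterates $z^{(j)}$ for $\mu_j=\bar\mu(1-j/(2T))$, where $0\le j\le T$.

### C.1 Preliminaries

Within a phase, define
$$\varrho(t,t')=\min\Big\{1,\frac{|t-t'|}{\bar\mu+|t|}\Big\},\qquad D(z,z')=\Big(\frac1N\sum_i\varrho\big(t_i(z),t_i(z')\big)^2\Big)^{1/2}.$$
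If $\varrho(t,t')<\frac12$, then $\bar\mu+|t'|\ge\frac12(\bar\mu+|t|)$. If $\varrho(t,t')<1$, then $\bar\mu+|t'|\le2(\bar\mu+|t|)$. These facts give the following inequalities for $\varrho$, and hence for $D$:
$$D(z',z)\le2D(z,z'),\qquad D(z,z'')\le D(z,z')+2D(z',z'').\tag{8}$$

For $\mu\in[\bar\mu/2,\bar\mu]$, let $\xi=|t-t'|/(\mu+\max\{|t|,|t'|\})$. The denominator is at most $\bar\mu+|t|+|t-t'|$, so $\xi\ge\frac12\varrho(t,t')$. Since $s_\mu'(t)=\mu/(\mu+|t|)^2$,
$$\big(s_\mu(t)-s_\mu(t')\big)(t-t')\ge\mu\xi^2\ge\tfrac{\bar\mu}8\,\varrho(t,t')^2.\tag{9}$$
For $\mu'\le\mu$, direct calculation also gives
$$|s_\mu(t)-s_{\mu'}(t)|\le\frac{\mu-\mu'}{\mu+|t|}.\tag{10}$$

**Lemma C.1 (The path moves slowly).** *For $\mu,\mu'\in[\bar\mu/2,\bar\mu]$, we have $D(z_\mu,z_{\mu'})\le4|\mu-\mu'|/\bar\mu$.*

*Proof.* Suppose $\mu'\le\mu$. Let $t_i=t_i(z_\mu)$ and $t_i'=t_i(z_{\mu'})$, and define $\xi_i$ as above. To bound $s_\mu(t_i)-s_{\mu'}(t_i')$, use (10) to change the parameter at whichever of $t_i,t_i'$ has larger absolute value. Between these two points, both $s_\mu$ and $s_{\mu'}$ have slope at least $\mu'/(\mu+\max\{|t_i|,|t_i'|\})^2$. Since $B$ is monotone,
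$$0\ge\sum_i\big(s_\mu(t_i)-s_{\mu'}(t_i')\big)(t_i-t_i')\ge\mu'\sum_i\xi_i^2-(\mu-\mu')\sum_i\xi_i.$$
By Cauchy–Schwarz, $(\frac1N\sum_i\xi_i^2)^{1/2}\le(\mu-\mu')/\mu'$. Finally, $\varrho\le2\xi_i$ for either order of the arguments. ∎

**The table.** We store values $\bar t_i$ and put
$$\sigma_i=\bar\mu+|\bar t_i|,\qquad\bar s_i=s_{\bar\mu}(\bar t_i),\qquad\bar u_i=u_i/\sigma_i,\qquad\mathcal M(h)=\sum_i\min\{1,(\bar u_i^\top h)^2\}.$$
We also maintain $\sum_iU_i\bar s_i$. Before computing $z^{(j+1)}$, we require the invariants
$$D(z_{\mu_j},z^{(j)})\le2/T,\qquad|t_i(z^{(j)})-\bar t_i|\le\sigma_i/4\quad\text{for all }i.\tag{11}$$
The second gives $\bar\mu+|t_i(z^{(j)})|\le\frac54\sigma_i$, so for every $z$,
$$\mathcal M(z-z^{(j)})\le\tfrac{25}{16}\,N\,D(z^{(j)},z)^2.\tag{12}$$
By (8) and Lemma C.1, iterates that satisfy the first invariant obey
$$D(z^{(j)},z_{\mu_{j+1}})\le8/T,\qquad D(z^{(j)},z^{(j')})=O(|j-j'|/T).\tag{13}$$

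**Initialization.** For every $\mu$, we have $\gamma\|z_\mu\|\le\|b\|+\sum_i\|u_i\|$. We can therefore start from $z^{(0)}=0$ and a polynomially bounded $\bar\mu=2^a\mu_{\rm end}$, with integer $a\ge1$, such that $D(z_{\bar\mu},0)\le2/T$. Each step will also ensure $\gamma\|z^{(j)}-z_{\mu_j}\|^2\le N\mu_j$. Hence a polynomially bounded number $R$, computable in advance, bounds the distance from every iterate to every $z_\mu$.

### C.2 Finding the terms that move

The next lemma uses the standard hashing and bit-testing technique of sparse recovery; see [22].

**Lemma C.2.** *There is a data structure, built in time $\tilde O(Z)$, that supports two operations:*

- *Change one $\sigma_i$, in time $\tilde O(1+\mathrm{nnz}(U_i))$.*
- *Given $h$ and a budget $q\ge\max\{1,\mathcal M(h)\}$, return exactly the set $\mathrm{Heavy}(h)=\{i:|\bar u_i^\top h|\ge1\}$, in time $\tilde O(\min\{Z,qk\}+k^2)$.*

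*It is correct w.h.p. over polynomially many operations, even if they depend on earlier answers.*

*Proof.* First compute $Ch$. If $qk\ge Z$, multiply by $U$ directly. Otherwise round $q$ up to a power of two.

Let $\ell=\lceil\log_2(N+1)\rceil$. For each power of two $q\le2Z/k$, keep $\tilde O(1)$ independent copies of the following sketch. Give each index an independent random sign and place it in one of $40q\ell$ buckets at random. For each bucket, bit position and bit value, store the signed sum of $U_i/\sigma_i$ over the indices in the bucket that have that value in that position. The building and update costs follow.

To answer a query, take the inner product of each stored sum with $Ch$. Decode one candidate per bucket by choosing, at each bit position, the value whose inner product is larger in magnitude. Check every candidate exactly. This costs $\tilde O(qk)$.

Fix $i\in\mathrm{Heavy}(h)$. There are at most $q$ heavy indices, so another one shares its bucket with probability at most $1/40$. The non-heavy indices contribute to each of that bucket's $2\ell$ inner products a mean-zero variable of variance at most $1/(40\ell)$. By Chebyshev's inequality, all these contributions are smaller than $\frac12$ in magnitude, except with probability $1/5$. So each copy finds $i$ with probability at least $3/4$.

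For adaptivity, consider the execution in which every query is answered exactly. Its operations are independent of the sketches, so w.h.p. the sketches answer all of its valid queries correctly. On that event, the real execution coincides with it. ∎

### C.3 Screening

Assume (11). Write $z^0=z^{(j)}$, $\mu=\mu_{j+1}$, $z^*=z_\mu$ and $h^*=z^*-z^0$. By (12) and (13), $\mathcal M(h^*)\le100N/T^2$. All samples below are fresh.

The leverage estimate in the next proof follows ideas from [23, 24].

**Lemma C.3.** *In time $\tilde O(T^2k^2+k^3+Nk^2/T^2)$, one can compute a positive definite matrix $\Gamma$ and a set $W$ such that, w.h.p.:*

1. *$\|h^*\|_{\Gamma^{-1}}^2\le2$;*
2. *$\|\bar u_i\|_\Gamma^2\le1/32$ for all $i\notin W$;*
3. *$|W|=\tilde O(Nk/T^2)$.*

*Both $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ are polynomially bounded.*

*Proof.* Draw $\Theta(\log\Lambda)$ independent samples $S_l$, each consisting of $m_0=\lfloor T^2/400\rfloor$ uniform indices chosen with replacement. Set
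$$H_l=R^{-2}I+\sum_{i\in S_l}\bar u_i\bar u_i^\top,\qquad\Gamma=\sum_lH_l^{-1}.$$
The norm bounds on $\Gamma$ and $\Gamma^{-1}$ follow from $\sigma_i\ge\mu_{\rm end}$.

The sum $\sum_{i\in S_l}\min\{1,(\bar u_i^\top h^*)^2\}$ has mean at most $1/4$. With probability at least $3/4$ it is less than $1$. In that case no term is truncated, and $\|h^*\|_{H_l}^2\le2$. W.h.p. this happens for some $l$. Since $\Gamma^{-1}\preceq H_l$, part 1 follows.

Next fix $l$, and let $H^{(a)}$ be $R^{-2}I$ plus the first $a$ sampled terms. Write $i_a$ for the $a$th sampled index, and define
$$F_a=\frac1N\sum_i\min\{1,\|\bar u_i\|^2_{(H^{(a)})^{-1}}\},\qquad Y_a=\min\{1,\|\bar u_{i_a}\|^2_{(H^{(a-1)})^{-1}}\}.$$
The sequence $F_a$ is nonincreasing, and $Y_a$ has conditional mean $F_{a-1}$. The matrix determinant lemma and the inequality $\min\{1,y\}\le2\log(1+y)$ give
$$\sum_aY_a\le2\log\frac{\det H^{(m_0)}}{\det H^{(0)}}=\tilde O(k).$$
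Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp\sum_a(F_{a-1}/2-Y_a)\le1$. By Markov's inequality, w.h.p. $m_0F_{m_0}\le\sum_aF_{a-1}=\tilde O(k)$. Summing over $l$ yields
$$\sum_i\min\{1,\|\bar u_i\|_\Gamma^2\}=\tilde O(Nk/T^2).\tag{14}$$

Finally, draw $\Theta(\log\Lambda)$ vectors $g_l\sim\mathcal N(0,\Gamma)$ and set $W=\bigcup_l\mathrm{Heavy}(12g_l)$. If $\|\bar u_i\|_\Gamma^2>1/32$, then $12\bar u_i^\top g_l$ has standard deviation greater than $2$. Each query thus reports $i$ with probability greater than $1/2$, which proves part 2.

Gaussian tail bounds and (14) give $\mathcal M(12g_l)=\tilde O(Nk/T^2)$ w.h.p. This proves part 3 and supplies the budget for Lemma C.2. The time bound follows. ∎

### C.4 One step along the path

For $i\notin W$, define $\chi_i(t)=s_\mu(t)-\bar s_i$ on the window $|t-\bar t_i|\le\sigma_i/2$. Extend $\chi_i$ continuously outside the window with slope $\bar\mu/\sigma_i^2$.

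On the window, $\sigma_i/4\le\mu+|t|\le3\sigma_i/2$. Together with (10), this gives
$$\frac29\,\frac{\bar\mu}{\sigma_i^2}\le\chi_i'\le16\,\frac{\bar\mu}{\sigma_i^2}\ \text{ almost everywhere},\qquad|\chi_i|\le\frac{9\bar\mu}{\sigma_i}\ \text{ on the window}.\tag{15}$$
Lemma C.3 gives $|\bar u_i^\top h^*|\le\frac14$. By (11), the value $t_i(z^*)$ therefore lies in the window.

Let $\rho=(100T)^{-2}$. Draw a multiset $S$ of $m=\tilde O(k/\rho)$ independent uniform indices, and define the model
$$\hat G(z)=Bz+b+\sum_{i=1}^Nu_i\bar s_i+\sum_{i\in W}u_i\big(s_\mu(t_i(z))-\bar s_i\big)+\frac Nm\sum_{i\in S\setminus W}u_i\chi_i(t_i(z))+N\bar\mu\rho\,\Gamma^{-1}(z-z^0).$$
This map is $\gamma$-strongly monotone. Its Lipschitz constant and $\|\hat G(z^0)\|$ are polynomially bounded. Use Lemma A.1 to find $\hat z$ with $\|\hat G(\hat z)\|\le N\bar\mu\rho/\sqrt{\operatorname{tr}\Gamma}$, and set $z^{(j+1)}=\hat z$.

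**Lemma C.4.** *W.h.p., $D(z^*,\hat z)\le1/T$ and $\gamma\|\hat z-z^*\|^2\le N\mu$. Including screening, the step takes time $\tilde O(Nk^3/T^2+T^2k^3)$.*

*Proof.* Define
$$P=\frac1N\sum_{i\notin W}\bar u_i\bar u_i^\top+\rho\Gamma^{-1},\qquad\hat P=\frac1m\sum_{i\in S\setminus W}\bar u_i\bar u_i^\top+\rho\Gamma^{-1}.$$
Since $P^{-1}\preceq\Gamma/\rho$, we have $\|\bar u_i\|_{P^{-1}}^2\le1/\rho$ for $i\notin W$. Thus $P^{-1/2}\hat PP^{-1/2}$ is an average of $m$ independent positive semidefinite matrices with mean $I$ and norm at most $1+1/\rho$. By the matrix Chernoff bound [25], $\hat P\succeq\frac12P$ except with probability $k\exp(-m/(8(1+1/\rho)))$.

Let $y_i=u_i\chi_i(t_i(z^*))/\bar\mu$ for $i\notin W$, and $y_i=0$ for $i\in W$. By (15),
$$\|y_i\|_{P^{-1}}\le9/\sqrt\rho,\qquad\frac1N\sum_i\|y_i\|_{P^{-1}}^2\le81k.$$
Put $e=\frac1m\sum_{i\in S}y_i-\frac1N\sum_iy_i$. The vector Bernstein inequality [26] gives, w.h.p.,
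$$\|e\|_{P^{-1}}=\tilde O\Big(\sqrt{k/m}+\frac1{m\sqrt\rho}\Big),$$
which is at most $\sqrt\rho$ for a suitable $m=\tilde O(k/\rho)$.

Since $G_\mu(z^*)=0$ and $t_i(z^*)$ lies in its window for every $i\notin W$,
$$\hat G(z^*)=N\bar\mu\,(e+\rho\Gamma^{-1}h^*).$$
Moreover, $\|\rho\Gamma^{-1}h^*\|_{P^{-1}}\le\sqrt{2\rho}$ and $\|\hat G(\hat z)\|_{P^{-1}}\le N\bar\mu\sqrt\rho$. With $\Delta=\hat z-z^*$, we obtain
$$\langle\hat G(\hat z)-\hat G(z^*),\Delta\rangle\le4N\bar\mu\sqrt\rho\,\|\Delta\|_P.$$

Write $\varrho_i=\varrho(t_i(z^*),t_i(\hat z))$. Bound the left side from below using (9) on $W$, (15) on the sample, and $\hat P\succeq\frac12P$. After dividing by $N\bar\mu$,
$$\frac{\gamma\|\Delta\|^2}{N\bar\mu}+\frac1{8N}\sum_{i\in W}\varrho_i^2+\frac19\|\Delta\|_P^2\le4\sqrt\rho\,\|\Delta\|_P.$$
Hence $\|\Delta\|_P\le36\sqrt\rho$, and the right side is at most $144\rho$. In particular, $\gamma\|\Delta\|^2\le N\mu$.

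For $i\notin W$ we have $\bar\mu+|t_i(z^*)|\ge\sigma_i/2$, so $\varrho_i\le2|\bar u_i^\top\Delta|$. Therefore
$$D(z^*,\hat z)^2\le8\cdot144\rho+4\cdot36^2\rho=6336\rho<1/T^2.$$

One evaluation of $\hat G$ costs $O((|W|+m)k+k^2)$. Lemmas A.1 and C.3 give the time bound. ∎

### C.5 Refreshing the table

At the start of a phase, set $\bar t_i=t_i(z^{(0)})$ and build the data structure of Lemma C.2. After computing $z^{(j)}$ with $1\le j<T$, query
$$\mathrm{Heavy}\big(8J\,(z^{(j)}-z^{(j-2^l)})\big)$$
for every $l\ge0$ such that $2^l$ divides $j$. Once all these queries are answered, reset $\bar t_i=t_i(z^{(j)})$ for every reported $i$.

**Lemma C.5.** *This procedure restores the second invariant in (11). Its total cost in a phase is $\tilde O(Z+\sqrt{ZNk}+Tk^2)$.*

*Proof.* Suppose $\bar t_i$ was last set at time $j_0<j$. The interval $(j_0,j]$ is a disjoint union of at most $2J$ dyadic intervals. Each was tested at its right endpoint with the current value of $\sigma_i$, and $i$ was not reported. So $t_i$ changed by less than $\sigma_i/(8J)$ across each of them, and by at most $\sigma_i/4$ in total.

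When the queries at time $j$ are made, the table is valid for $z^{(j-1)}$. Write
$$z^{(j)}-z^{(j-2^l)}=(z^{(j)}-z^{(j-1)})-(z^{(j-2^l)}-z^{(j-1)}).$$
We have $\mathcal M(h-h')\le2\mathcal M(h)+2\mathcal M(h')$, and $\mathcal M(ch)\le c^2\mathcal M(h)$ for $c\ge1$. By (12) and (13), a budget $q_l=\tilde O(N4^l/T^2)$ is valid at level $l$.

Such a query reports at most $q_l$ rows, and updating them costs $\tilde O(\min\{Z,q_lk\}+k^2)$. There are at most $T/2^l$ queries at level $l$. The $k^2$ terms sum to $\tilde O(Tk^2)$. The remaining cost is
$$\tilde O\Big(\sum_{l<J}\frac T{2^l}\min\Big\{Z,\frac{Nk4^l}{T^2}\Big\}\Big)\le\tilde O\Big(\sum_{l<J}\frac T{2^l}\sqrt{\frac{ZNk4^l}{T^2}}\Big)=\tilde O\big(\sqrt{ZNk}\big).$$
Initialization adds $\tilde O(Z+k^2)$. ∎

### C.6 Completing the proof

Lemmas C.4 and C.5 maintain (11) throughout a phase. At its end, $D(z_{\mu_T},z^{(T)})\le1/T$. Halving $\bar\mu$ at most doubles $D$, so the next phase starts with the first invariant. Rebuilding the table gives the second.

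After $\tilde O(1)$ phases we reach $\mu_{\rm end}$, and Lemma C.4 gives the required accuracy. Each phase costs
$$\tilde O\big(Z+\sqrt{ZNk}+Nk^3/T+T^3k^3\big).$$
Since $T=\Theta(N^{1/4})$, this is the claimed bound. ∎

## D Proof of Theorem 4.7

We use the variables of Section 3.1, in which $\mathcal R_0=F$. Let $F_s=\min_{\|x\|_0\le s}F(x)$. If $\nabla F(0)=0$, return $0$. Otherwise replace $F$ by $F(cx)/c^2$ with $c=\|\nabla F(0)\|$. This preserves the form of $F$ and makes $\|\nabla F(0)\|=1$. Then $F(0)-\min F\ge1/(2\kappa)$, so it suffices to achieve $F(\hat x)\le F_s+\epsilon/(2\kappa)$.

### D.1 A convex relaxation

Let $\pi_\theta$ be the minimax concave penalty [27],
$$\pi_\theta(t)=\begin{cases}\theta|t|-t^2/4,&|t|\le2\theta,\\\theta^2,&|t|>2\theta,\end{cases}$$
and put $\Phi_\theta(x)=F(x)+\sum_j\pi_\theta(x_j)$. The function $\pi_\theta(t)+t^2/4$ is convex and has a closed-form proximal mapping. Thus $\Phi_\theta$ is an instance of (rERM) with half the ridge parameter, and with effective dimension at most $2d_{\rm eff}$. Its minimizer $x_\theta$ satisfies $\|x_\theta\|\le2$ and $\Phi_\theta(x_\theta)\le F_s+\theta^2s$.

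Define $c_\theta(x)=\sum_j\min\{1,|x_j|/\theta\}$ and $\theta_0=\sqrt{\epsilon/(4\kappa s)}$. At $\theta=1$ we have $x_\theta=0$. Since $\pi_\theta-\pi_{\theta'}$ is $|\theta-\theta'|$-Lipschitz, strong convexity gives $\|x_\theta-x_{\theta'}\|\le2\sqrt p\,|\theta-\theta'|$. Hence $\theta\mapsto c_\theta(x_\theta)$ is $(3p/\theta_0)$-Lipschitz on $[\theta_0,1]$.

For any such $\theta$, Theorem 4.5 computes $x$ with $|c_\theta(x)-c_\theta(x_\theta)|\le\frac14$ and
$$\Phi_\theta(x)\le F_s+\theta^2s+\epsilon/(4\kappa).\tag{16}$$
If the computed value of $c_{\theta_0}$ is at most $4s$, keep $\theta=\theta_0$. Otherwise bisect $[\theta_0,1]$ until a computed value lies in $[3s,4s]$, keeping a value above $4s$ at the left endpoint and below $3s$ at the right. The true values at the endpoints differ by at least $\frac12$, so the search stops after $O(\log(p/\theta_0))$ solves. We obtain $\theta$ and $x$ satisfying (16) and
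$$c_\theta(x)\le4s,\qquad\text{with either }\theta=\theta_0\text{ or }c_\theta(x)\ge3s.\tag{17}$$

### D.2 Rounding

Let $\mathcal J=\{j:|x_j|\le\theta/2\}$. We change only coordinates in $\mathcal J$, without reversing their signs and keeping their magnitudes at most $\theta$. With $\Delta=\hat x-x$, we maintain
$$Q^\top\binom\Delta0=0,\qquad\langle\nabla F(x),\Delta\rangle=0,\qquad\langle x,\Delta\rangle=0,\qquad\langle\operatorname{sign}(x),\Delta\rangle=0.\tag{18}$$
These are at most $k+3$ linear conditions. The last one preserves the $\ell_1$ norm.

We round in groups, as in fast Carathéodory algorithms [28]. Start from $\hat x=x$, call $j$ *active* if $0<|\hat x_j|\le\theta/2$, and put $q=k+4$. While at least $4q$ coordinates are active, split them into $4q$ groups whose sizes differ by at most one. Multiply group $a$ by a factor $\omega_a\in[0,2]$, subject to (18) and $\sum_a\omega_a=4q$.

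The choice $\omega=\mathbf 1$ is feasible. From it, Gaussian elimination finds a vertex of the feasible polytope in $O(q^3)$ time: move along a null vector until a bound is reached, eliminate that coordinate from the null-space basis, and repeat. At a vertex, at most $q$ factors lie in $(0,2)$, and at most $2q$ equal $2$. So at least $q$ groups vanish, which removes at least an eighth of the active coordinates. There are $O(\log p)$ rounds, each costing $\tilde O(Z+k^3)$.

**Sparsity.** Each $j\notin\mathcal J$ contributes more than $\frac12$ to $c_\theta(x)$. Since the $\ell_1$ norm on $\mathcal J$ is preserved, at most $2\sum_{j\in\mathcal J}|x_j|/\theta$ coordinates of $\mathcal J$ end with magnitude above $\theta/2$. Hence
$$\|\hat x\|_0\le2c_\theta(x)+4q\le8s+\tilde O(d).$$

**Objective value.** The first condition in (18) gives $\hat K\binom\Delta0=0$. By Lemma 3.1, $\|X\Delta\|\le\frac14\|\Delta\|$. The second condition and the smoothness of $f$ then give
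$$F(\hat x)\le F(x)+\tfrac{17}{32}\|\Delta\|^2.$$
The last two conditions give
$$\|\Delta\|^2=\|\hat x\|^2-\|x\|^2\le\sum_{j\in\mathcal J}\big(\theta|x_j|-x_j^2\big).$$
For $j\in\mathcal J$, we have $\pi_\theta(x_j)-\frac{17}{32}(\theta|x_j|-x_j^2)\ge\frac13\theta|x_j|$. For $j\notin\mathcal J$, we have $\pi_\theta(x_j)\ge\frac34\theta\min\{\theta,|x_j|\}$. Summing and using (16),
$$F(\hat x)\le\Phi_\theta(x)-\tfrac13\theta^2c_\theta(x)\le F_s+\theta^2\big(s-\tfrac13c_\theta(x)\big)+\frac\epsilon{4\kappa}.$$
By (17), the middle term is either nonpositive or at most $\theta_0^2s=\epsilon/(4\kappa)$. Thus $F(\hat x)\le F_s+\epsilon/(2\kappa)$. ∎
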